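# An optimal one-pass algorithm for bin covering on sorted lists, and the limits of greedy heuristics

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a simple on-line algorithm for bin covering that has asymptotic ratio 2/3 on lists sorted in nonincreasing order, and ratio $(k+1)/(k+2)$ if moreover all sizes are below $1/k$. These ratios are the best possible, even for randomized algorithms that may choose any order of the sizes in advance. A deterministic priority algorithm cannot beat them by changing its order $o(\log n)$ times, whereas $O(\log n)$ changes give any fixed ratio below 3/4. No deterministic priority algorithm has a ratio above 15/16.

## 1 Introduction

In the bin covering problem we are given a list $L=(a_1,\dots,a_n)$ of items with sizes $0<s(a_i)<1$. A bin is *filled* if its items have total size at least 1, and the aim is to fill as many bins as possible. We write $OPT(L)$ for the optimum and $A(L)$ for the number of bins filled by algorithm $A$, or its expectation if $A$ is randomized.

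For an integer $k\ge1$, a *$k$-list* is a list whose sizes are all below $1/k$. The *performance ratio* $R_A^k$ is the supremum of the numbers $\rho$ for which some constant $K$ satisfies

$$A(L)\ge\rho\cdot OPT(L)-K\qquad\text{for every $k$-list } L. \tag{1}$$

Every list is a 1-list, and we put $R_A=R_A^1$.

Csirik, Frenk, Labbé and Zhang [6] noted that sorting the items does not lift Next Fit or First Fit above the ratio 1/2. They reached 2/3 and 3/4 with two simple heuristics that alternate between large and small items, and they asked for a better heuristic. Approximation schemes based on linear programming have since been found [7, 9]. They do not tell us how far simple greedy rules can go, or whether the alternation is needed.

To make these questions precise we use the model of Borodin, Nielsen and Rackoff [4]. A *priority algorithm* holds a total order on the set $(0,1)$ of sizes. In each step it receives an unpacked item whose size comes first in that order, and packs it irrevocably. It knows only the items received so far, but its computing power and its number of open bins are unlimited. After any step it may *re-sort*, that is, choose a new order. A *fixed-order* algorithm never re-sorts. On-line algorithms for nonincreasing lists are the main example.

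Our main result (Theorem 7) is that **the best value of $R_A^k$ over all fixed-order algorithms, deterministic or randomized, is exactly $(k+1)/(k+2)$**. It is attained by one deterministic pass over the nonincreasing list. To our knowledge, no ratio above 1/2 was known for general lists in this setting. For the corresponding bin packing problem on sorted lists, the bounds known to us are still 54/47 and 11/9 (cf. [2]).

For deterministic algorithms with more freedom we prove the following.

- With $o(\log n)$ re-sortings the best ratio is still $(k+1)/(k+2)$, but $O(\log n)$ re-sortings give any fixed ratio below 3/4 on general lists (Theorems 8 and 9).
- Both heuristics of [6] are optimal for the information that they use (Theorem 10).
- No priority algorithm exceeds 15/16, so none of them is an approximation scheme (Theorem 11).

## 2 Preliminary results

**Dual Next Fit** ($DNF$) puts items into one bin until it is filled, and then opens a new bin. On a $k$-list each of its bins holds less than $1+1/k$, so $R^k_{DNF}\ge k/(k+1)$. The following is due to Assmann *et al.* [1] and to Csirik and Totik [8].

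**Lemma 1** *$R_{DNF}=1/2$, and no deterministic on-line algorithm has a larger ratio on lists given in arbitrary order.*

The heuristic **Simple** ($SI$) of [6] puts the largest remaining items into a bin as long as they do not fill it. It then completes the bin with the smallest remaining items. **Improved Simple** ($ISI$) starts a bin with either the largest item of size at least 1/2 or the two largest items in $[1/3,1/2)$, whichever is bigger in total, and completes it with the smallest items. If the items below 1/3 run out, it packs the rest in pairs and triples. If the other items run out, it uses $DNF$.

**Lemma 2** (cf. [6]) *$R_{SI}=2/3$ and $R_{ISI}=3/4$.*

Theorem 6 of [6] also states the ratio $(k+1)/(k+2)$ for $SI$ on $k$-lists. Our algorithm achieves this value without seeing the small end of the list in advance.

The closest later results concern other relaxations of on-line covering. Berndt *et al.* [3] showed that 2/3 is the limiting ratio when each arriving item permits the repacking of a bounded multiple of its size. Boyar *et al.* [5] beat 1/2 with advice about the future. The idea of letting some large items wait for small ones occurs in both papers. We use neither repacking nor advice.

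To bound $OPT$ we use the classical mixed-integer rounding function (cf. [10]). Write $x^+=\max\{x,0\}$. For $0<\tau\le1/(k+1)$ put $p=(1-\tau)/k$ and

$$w(x)=\min_{m=0,1,2,\dots}\left\{m+\frac{(x-mp)^+}{\tau}\right\}.$$

The *weight* of an item $a$ is $w(s(a))$, and the weight of a set of items is the sum of their weights. The choices $m=0$ and $m=1$ give

$$w(x)\le\frac x\tau,\qquad w(x)\le1+\frac1k\left(1-\frac{1-kx}{\tau}\right)^+. \tag{2}$$

In particular $w(x)\le1$ for $x\le1/(k+1)$.

**Lemma 3** *For every list $L$ and every such $\tau$, we have $(k+1)\,OPT(L)\le w(L)$.*

**Proof.** The function $w$ is nondecreasing. Adding the minimizing integers for $x$ and $y$ shows that $w(x+y)\le w(x)+w(y)$. Hence a filled bin weighs at least $w(1)$. Since $1=kp+\tau$ and $p\ge\tau$, each $m\le k$ gives $m+(1-mp)/\tau\ge k+1$. Larger values of $m$ also give at least $k+1$. Thus $w(1)\ge k+1$. □

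## 3 A new simple algorithm

Let $L$ be a $k$-list in nonincreasing order. Call an item *large* if its size is at least $1/(k+1)$, and *small* otherwise. Any $k+1$ large items fill a bin, and no $k$ of them do. The algorithm **Reserve** ($RS$) works as follows.

**Phase 1** (large items). Repeat the following round.

1. Put the next $k$ items into a new bin, called a *reserve*. Its *label* is 1 minus the total size of these items, and never changes.
2. Fill $k$ new bins with $k+1$ items each.

When the large items run out, abandon any bin that has not received its prescribed number of items. Such a bin is not a reserve. In order of creation, the labels are nondecreasing and lie in $(0,1/(k+1)]$.

**Phase 2** (small items $z_1,z_2,\dots$). Let $f$ be the number of bins filled so far in this phase. Pack $z_t$ by the first rule that applies.

- **(a)** If $t$ is a multiple of $k+2$, $f<t/(k+2)$, and some unfilled reserve has label at most $s(z_t)$, put $z_t$ into such a reserve with the largest label. This fills it.
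- **(b)** If some unfilled reserve has label greater than $s(z_t)$, put $z_t$ into the earliest such reserve.
- **(c)** Otherwise pack $z_t$ by $DNF$ into a separate sequence of bins.

For $k=1$, every third large item waits alone, and at most every third small item is spent by rule (a). Keeping the reserves eligible for (a) and for (b) in two stacks gives running time $O(n)$ on a sorted list.

**Lemma 4** *For every $k$-list $L$ in nonincreasing order,*

$$RS(L)\ge\frac{k+1}{k+2}\,OPT(L)-3 .$$

**Proof.** If some reserve is unfilled at the end, let $B^*$ be the earliest one and let $\tau$ be its label. Otherwise let $\tau=1/(k+1)$. We use the weights defined by this $\tau$.

Let $F_1$ and $F_2$ be the numbers of bins filled in Phase 1 and by rule (c), respectively. Let $\mathcal F$ be the set of filled reserves, and write $d_B$ for the label of $B$. Then $RS(L)=F_1+F_2+|\mathcal F|$.

We first weigh the large items. A complete round uses $k(k+2)$ items and fills $k$ bins. An incomplete round that fills $i$ bins uses at most $i(k+1)+2k$ items. So there are at most $(k+2)F_1+2k$ large items.

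By (2), each of the first $k$ large items weighs at most $1+1/k$. Assign every later large item $a$ to the last reserve $B$ created before it arrived. The list is sorted, so $1-ks(a)\ge d_B$. Each reserve is assigned at most $k(k+2)$ items, and every unfilled reserve has $d_B\ge\tau$. Therefore (2) gives

$$w(\text{large items})\le(k+2)\left(F_1+\sum_{B\in\mathcal F}\Big(1-\frac{d_B}{\tau}\Big)^+\right)+2k+1. \tag{3}$$

We claim that

$$w(\text{small items})\le(k+2)\,\Gamma+k+4,\quad\text{where}\quad \Gamma=F_2+\sum_{B\in\mathcal F}\min\Big\{1,\frac{d_B}{\tau}\Big\}. \tag{4}$$

Since $(1-x)^++\min\{1,x\}=1$, inequalities (3) and (4) add up to $w(L)\le(k+2)RS(L)+3k+5$. The lemma then follows from Lemma 3.

To prove (4), observe that rule (b) puts a total size of less than $2d_B$ into a reserve $B$. Indeed, the last such item is smaller than $d_B$, and the earlier ones did not fill $B$. We distinguish two cases.

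*Case 1: $B^*$ exists.* Let $z_1,\dots,z_m$ be the small items of size at least $\tau$. During these $m$ steps, $B^*$ is eligible for rule (a). By induction, $f\ge i$ after step $i(k+2)$ whenever $i(k+2)\le m$. So these steps fill at least $\lfloor m/(k+2)\rfloor$ bins.

Each of these bins contributes 1 to $\Gamma$. This is clear for rule (c). Rule (a) chooses a label at least that of $B^*$, and rule (b) chooses a label greater than $s(z_t)\ge\tau$.

Let $D$ be the sum of the labels of the reserves that precede $B^*$ and are unfilled after step $m$. These reserves are filled later and have labels at most $\tau$. Hence

$$\Gamma\ge\left\lfloor\frac m{k+2}\right\rfloor+\frac D\tau. \tag{5}$$

After step $m$, the reserve $B^*$ is eligible for rule (b). So rule (c) is no longer used, and rule (b) uses only $B^*$ and earlier reserves. As $B^*$ stays unfilled, the total size $P$ packed by (b) after step $m$ satisfies $P\le2D+\tau$.

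Now consider the items packed by (a) after step $m$. The first is smaller than $\tau$. Each later one directly follows $k+1$ items packed by (b) that are at least as large, and these groups are disjoint. The items after $z_m$ therefore have total size at most

$$P+\tau+\frac P{k+1}\le\tau+\frac{k+2}{k+1}(2D+\tau)\le(k+2)D+\frac52\tau .$$

By (2) the small items weigh at most $m+(k+2)D/\tau+5/2$. Together with (5), this proves (4).

*Case 2: every reserve is filled.* Let $D$ be the sum of all labels, and $V$ the total size of the small items. Here $\tau=1/(k+1)$, so

$$\Gamma=F_2+(k+1)D\ge F_2+2D.$$

Call an item *closing* if it fills a bin by rule (a) or (c). We show that at most $t/(k+2)+1$ of the first $t$ small items are closing. Let $t_0\le t$ be the last step using (a), or 0 if there is none. After step $t_0$ we have $f\le t_0/(k+2)$, which bounds the number of closing items up to then. The closing items in steps $t_0+1,\dots,t$ fill $DNF$ bins. Such bins contain at least $k+2$ items, so these steps are at least $k+2$ apart. This gives the bound.

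Consequently the $(i+1)$-st closing item has index at least $i(k+2)$. Its size is at most the average size in the $i$-th block of $k+2$ small items. The closing items thus have total size at most $\tau+V/(k+2)$.

The remaining small items have total size at most $2D$ in the reserves and at most $F_2+1$ in the $DNF$ bins. Hence

$$\frac{k+1}{k+2}\,V\le2D+F_2+1+\tau\le\Gamma+1+\tau .$$

By (2) the small items weigh at most $(k+1)V$. Since $(k+2)(1+\tau)\le k+4$, inequality (4) follows. □

To show that this ratio cannot be improved we need two families of bad lists. The first is bad when the large items are packed first. For $k=1$ it expresses the dilemma used in [3].

**Lemma 5** *Let $0<\delta\le1/(k+1)$, and let $n$ be a multiple of $k(k+1)$. Let $L'$ and $L''$ both contain $n$ "main" items of size $(1-\delta)/k$. Suppose that the other items of $L'$ have total size at most $\sigma$. Suppose also that those of $L''$ have total size at most $\sigma+n\delta/k$ and include $n/k$ disjoint groups of size $\delta$. Then*

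$$OPT(L')+k\,OPT(L'')\ge\frac{k+2}{k+1}\,n .$$

*If a deterministic algorithm $A$ distributes the main items in the same way on both lists, then*

$$A(L')+kA(L'')\le n(1+k\delta)+\sigma(k^2+1/\delta).$$

**Proof.** We have $OPT(L')\ge n/(k+1)$ and $OPT(L'')\ge n/k$.

Let $c$ bins receive more than $k$ main items, and let $u$ bins receive exactly $k$. Then $(k+1)c+ku\le n$. A filled bin with at most $k$ main items needs other items of total size at least $\delta$. With fewer than $k$ main items it needs at least $1/k$. So

$$A(L')\le c+\sigma/\delta,\qquad A(L'')\le c+u+k\sigma+n\delta, \tag{6}$$

and the claim follows. □

The second family is bad when the tiny items are packed first. It follows the idea of Csirik and Totik [8]. Fix a positive integer $J$, a multiple $N$ of $2^J$, and a size $\gamma<2^{-J}$. Items of size $\gamma$ are called *grains*. For $1\le j\le J$ put $\delta_j=2^j\gamma$ and $M_j=N/2^j$.

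**Lemma 6** *Let $N$ grains be distributed among bins, and let $r_j$ bins contain at least $2^j$ of them. Then $\sum_jr_j/M_j\le2$.*

*Let $q$ be a positive integer, and let $L$ consist of these grains, $qM_j$ items of size $(1-\delta_j)/q$, and $t$ further items. Then $OPT(L)\ge M_j$, while every packing that extends the given distribution fills at most*

$$\frac{qM_j+r_j}{q+1}+qM_j\delta_j+t\quad\text{bins.}$$

**Proof.** A bin with $g$ grains contributes at most $2g$ to $\sum_j2^jr_j$, which proves the first claim. A bin is filled by $2^j$ grains and $q$ items of size $(1-\delta_j)/q$, so $OPT(L)\ge M_j$.

Disregard the at most $t$ bins containing a further item. A filled bin with fewer than $q$ items of size $(1-\delta_j)/q$ needs grains of total size at least $1/q$. There are at most $qN\gamma=qM_j\delta_j$ such bins. The number $u$ of filled bins with exactly $q$ of these items is at most $r_j$. At most $q(M_j-u)/(q+1)$ bins have more. Adding these numbers gives the bound. □

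**Theorem 7** *For every $k\ge1$ we have $R^k_{RS}=(k+1)/(k+2)$, and no fixed-order algorithm has a larger ratio on $k$-lists. This holds even if both the order and the packing decisions are randomized.*

**Proof.** By Lemma 4 only the upper bound remains. Choose $\gamma$ with $\delta_J\le1/(k+1)$, and let $N$ be a multiple of $(k+1)2^J$. Let $L_j'$ consist of $kM_j$ items of size $(1-\delta_j)/k$, and obtain $L_j''$ by adding $N$ grains. For a deterministic fixed-order algorithm $A$ put

$$G_j=\frac{A(L_j')+kA(L_j'')}{kM_j}.$$

Let $r_j$ refer to the way in which $A$ packs a list of $N$ grains.

If the size $(1-\delta_j)/k$ precedes $\gamma$ in the order of $A$, then Lemma 5 with $\sigma=0$ gives $G_j\le1+k\delta_j$. Otherwise the grains of $L_j''$ are packed first. Lemma 6 with $q=k$, together with $A(L_j')\le kM_j/(k+1)$, then gives $G_j\le1+k\delta_j+r_j/(2M_j)$. Hence

$$\frac1J\sum_{j=1}^JG_j\le1+k\delta_J+\frac1J .$$

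The lists do not depend on $A$, so this inequality also holds in expectation for a randomized algorithm. If that algorithm satisfies (1), the first inequality of Lemma 5 yields

$$\rho\,\frac{k+2}{k+1}\le1+k\delta_J+\frac1J+\frac{2K}{M_J}.$$

Let $N\to\infty$, then $\gamma\to0$, and then $J\to\infty$. □

## 4 Algorithms with more freedom

All algorithms in this section are deterministic. Given a priority algorithm and a finite set of sizes, its *unlimited run* is the run in which every one of these sizes is always available. If a list over these sizes contains the first $T$ items of that run, then the algorithm makes the same first $T$ steps on the list.

**Theorem 8** *Let $A$ be a deterministic priority algorithm that re-sorts $o(\log n)$ times on lists of $n$ items. Then $R_A^k\le(k+1)/(k+2)$. If, in addition, $A$ leaves at most $\beta n+o(n)$ nonempty bins unfilled, where $\beta\ge0$, then $R_A^k\le k(1+\beta)/(k+1)$.*

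**Proof.** Suppose that (1) holds. Fix $J$ and $\gamma$ with $\delta_J\le1/(k+1)$, and an integer $Q\ge2$. Consider the unlimited run on the sizes $\gamma$ and $(1-\delta_j)/k$, $1\le j\le J$.

Its first $T$ steps contain $o(\log T)$ re-sortings. So for infinitely many $t$ of the form $k(k+1)2^JQ^i$, the steps $t+1,\dots,Qt$ use a single order. The $n=(Q-1)t$ items packed in these steps all have the same size. Let $L'$ consist of the first $Qt$ items of the run.

If this size is $(1-\delta_j)/k$, obtain $L''$ by adding $2^jn/k$ grains to $L'$. Lemma 5 with $\delta=\delta_j$ and $\sigma=t$ gives

$$\rho\,\frac{k+2}{k+1}\le1+k\delta_J+\frac{k^2+1/\gamma}{Q-1}+\frac{(k+1)K}{n}. \tag{7}$$

If the size is $\gamma$, apply Lemma 6 with $N=n$, $q=k$, and an index $j$ satisfying $r_j\le2M_j/J$. This gives

$$\rho\le\frac k{k+1}+\frac1J+k\delta_J+\frac{2^J}{Q-1}+\frac{2^JK}{n}. \tag{8}$$

The error terms in both (7) and (8) vanish as we let $t\to\infty$, $Q\to\infty$, $\gamma\to0$ and $J\to\infty$, in this order. This proves the first claim.

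For the second claim, keep (8) and replace (7) as follows. Among the $u$ bins with exactly $k$ main items, at most $t/\gamma$ are filled on $L'$. So $u\le\beta Qt+o(t)+t/\gamma$. By (6),

$$A(L'')\le\frac{n+u}{k+1}+kt+n\delta_J .$$

Compare this with $OPT(L'')\ge n/k$ and take the same limits. □

Thus $DNF$ is optimal among the deterministic fixed-order algorithms that leave $o(n)$ bins unfilled, which explains the observation in [6]. Reaching $(k+1)/(k+2)$ requires $\beta\ge1/(k(k+2))$. This is exactly the rate at which $RS$ creates reserves.

Next we show that the logarithmic threshold is sharp for general lists, by running a variant of $ISI$ in batches. Define the *key* of a size $x$ by $g(x)=1-x$ for $x\ge1/2$ and $g(x)=1-2x$ for $1/3\le x<1/2$.

Order I lists the sizes of at least 1/3 by nondecreasing key, followed by the smaller sizes. Order II lists the sizes below 1/3 first, followed by the others as in Order I. A *core* is a bin with one item of size at least 1/2, or with two items in $[1/3,1/2)$.

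For $0\le\varepsilon\le1$, the algorithm $B_\varepsilon$ repeats the following round, where $f$ is the number of bins filled before the round.

1. In Order I, build $1+\lfloor\varepsilon f\rfloor$ cores. A half-built pair is carried over to the next round.
2. In Order II, fill these cores one after another.

If an item below 1/3 arrives in step 1, the algorithm abandons the open bins and packs this and all later items by $DNF$. If an item of size at least 1/3 arrives in step 2, it also abandons the open bins. It then packs this and all later items in pairs (sizes at least 1/2) and triples (the other sizes).

**Theorem 9** *For every list $L$,*

$$B_\varepsilon(L)\ge\frac{3}{4+3\varepsilon}\,\big(OPT(L)-4\big).$$

*For $\varepsilon>0$ the algorithm re-sorts $O(\varepsilon^{-1}\log n)$ times.*

**Proof.** A complete round increases $f$ to at least $\max\{f+1,(1+\varepsilon)f\}$, which bounds the number of re-sortings. At most $\varepsilon B_\varepsilon(L)+4$ nonempty bins stay unfilled. By Lemma 3 with $k=2$, it suffices to find a $\tau$ for which filled bins weigh at most 4 and unfilled bins at most 3.

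For $\tau=1/3$ we have $w(x)\le3x$. The required bounds then hold for all unfilled bins and for all bins completed by an item below 1/3. This settles the matter unless an item of size at least 1/3 arrives in step 2.

In that event let $\tau$ be the minimum of 1/3 and the key of this item. The choices $m=2$ and $m=1$ in the definition of $w$ give

$$w(x)\le2+\Big(1-\frac{g(x)}\tau\Big)^+\quad(x\ge\tfrac12),\qquad w(x)\le1+\frac12\Big(1-\frac{g(x)}\tau\Big)^+\quad(\tfrac13\le x<\tfrac12).$$

This item and all later ones have keys at least $\tau$. So the final pairs weigh at most 4, the triples at most 3, and incomplete ones at most 2.

For the earlier bins we may assume $\tau<1/3$. Then all earlier keys are at most $\tau$, so a core of size $1-d$ weighs at most $3-d/\tau$. The items added to it without filling it weigh at most $d/\tau$, and the item that fills it weighs at most 1. A half-built pair weighs at most 3/2. □

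The heuristics $SI$ and $ISI$ alternate in every bin, so Theorem 8 does not apply to them. Call an algorithm *$k$-blind* if it packs one item per step irrevocably and obeys the following restriction. As long as some item of size at least $1/(k+1)$ is unpacked, it sees, and chooses from, only the items of size at least $1/(k+1)$ and the smallest unpacked item. It may remember everything it has packed.

An algorithm that looks only at the two current ends of the sorted list, such as $SI$, is $k$-blind for every $k$. The heuristic $ISI$ is 2-blind.

**Theorem 10** *Every deterministic $k$-blind algorithm has $R_A^k\le(k+1)/(k+2)$. In particular, $SI$ is optimal among deterministic 1-blind algorithms, and $ISI$ is optimal among deterministic 2-blind algorithms.*

**Proof.** Suppose that (1) holds. Fix $J$ and $0<\delta<1/(k+1)$. Let $n$ be a large multiple of $k(k+1)$, and put $N=2^Jn^2$ and $\gamma=\delta/N$.

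Let $L'$ and $L''$ consist of $n$ main items of size $(1-\delta)/k$, together with $N$ and $nN/k$ grains, respectively. Run $A$ on $L''$ until it has packed either all main items or $N$ grains.

If the main items are finished first, then $A$ makes the same steps on $L'$. Lemma 5 with $\sigma=\delta$ gives

$$\rho\,\frac{k+2}{k+1}\le1+k\delta+O(1/n).$$

Otherwise choose $j$ with $r_j\le2M_j/J$, and add to $L'$ another $(k+1)M_j$ items of size $(1-\delta_j)/(k+1)$. This size lies strictly between $\gamma$ and $1/(k+1)$. So the new items stay invisible until the $N$ grains have been packed as before. Since $M_j\ge n^2$ and $\delta_j\le\delta/n^2$, Lemma 6 with $q=k+1$ and $t=n$ gives

$$\rho\le\frac{k+1}{k+2}+\frac1J+O(1/n).$$

Let $n\to\infty$, $\delta\to0$ and $J\to\infty$. The statements about $SI$ and $ISI$ follow from Lemma 2. □

Finally, the sequence of ratios $1/2,\,2/3,\,3/4$ cannot be continued towards 1 by priority algorithms, however often they re-sort.

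**Theorem 11** *Every deterministic priority algorithm has $R_A\le15/16$, even on lists containing only the sizes 5/11 and 2/11.*

**Proof.** Write $(i,j)$ for a collection of $i$ items of size 5/11 and $j$ items of size 2/11. The minimal filled bins are $(3,0)$, $(2,1)$, $(1,3)$ and $(0,6)$. So every filled bin satisfies

$$3i+j\ge6,\qquad2i+j\ge5,\qquad i+j\ge3. \tag{9}$$

Suppose that (1) holds with $\rho=1-\ell$, where $0\le\ell\le1$. Let the first $N$ items of the unlimited run form the list $L_0=(x,y)$. Let $f=A(L_0)$, and let the $f$ filled bins contain $(x',y')$ in total.

If $y\le3x$, consider the list $(x,3x)$. It contains $L_0$ and has optimum $x$. By (9), $A$ fills at most $f+(6x-3x'-y')/6$ bins on it. Hence

$$\frac{3x'+y'}6-f\le\ell x+K. \tag{10}$$

If $x\le2y$, the list $(2y,y)$ has optimum $y$, and in the same way

$$\frac{x'+y'}3-f\le\ell y+K. \tag{11}$$

One of the following three cases occurs for infinitely many $N$.

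A) $y\le3x$ and $x\le2y$. Bins of types $(2,1)$ and $(1,3)$ give $OPT(L_0)\ge(2x+y)/5-2$. Add six times (10) to three times (11), and use $2x'+y'\ge5f$. This gives

$$(1-\ell)\frac{2x+y}5-O(1)\le f\le3\ell(2x+y)+O(1).$$

Therefore $\ell\ge1/16$.

B) $y>3x$. Here $OPT(L_0)\ge(3x+y)/6-1$, and (9) gives $x'+y'\ge6f-2x$. By (11),

$$\ell y+O(1)\ge(1-\ell)\frac{3x+y}6-\frac{2x}3\ge\Big(\frac19-\frac\ell3\Big)y .$$

Therefore $\ell\ge1/12$.

C) $x>2y$. Here $OPT(L_0)\ge(x+y)/3-1$, and (9) gives $3x'+y'\ge9f-2y$. By (10),

$$\ell x+O(1)\ge(1-\ell)\frac{x+y}6-\frac y3\ge\Big(\frac1{12}-\frac\ell4\Big)x .$$

Therefore $\ell\ge1/15$. In every case $\rho\le15/16$. □

## 5 Open question

We have not determined the best ratio of deterministic priority algorithms that re-sort without restriction. By Theorem 9 with $\varepsilon=0$ and Theorem 11, it lies between 3/4 and 15/16. What is its value?
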